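# LOCATING SEVERAL JUMPS OF A DERIVATIVE: THE RESOLUTION LIMIT AND THE MINIMAX RATE FOR EVERY CONFIGURATION ABOVE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed at $n$ equidistant points with Gaussian errors. Its $k$th derivative, $k\ge1$, has a fixed number $J$ of interior jumps, with sizes bounded away from zero and infinity. Lower derivatives are continuous, higher derivatives may jump by bounded amounts at the same points, and the function has known Hölder smoothness in between. We find the order of the smallest spacing at which the jumps can be resolved. Spokoiny (1998) stated the rate $(n^{-1}\log n)^{1/(2k+1)}$ for more than one jump. In this model the resolution limit has that order if and only if $J\ge k+2$, and it is smaller otherwise. For arbitrary spacings above a constant multiple of the limit, we then find the minimax rate, in probability, for each individual jump. It is given by a sorting rule on the cluster tree of the jumps and is attained by one estimator that knows neither $J$ nor the spacings. The rate is not monotone in the spacings. If the smoothness exceeds four, there is a range of distances $h$ over which the optimal error for two jumps of the third derivative is of order $h^2$.

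*Key words and phrases.* Change-point, jump of a derivative, minimax rate, nonparametric regression, super-resolution.

## 1. Introduction.

Consider the observations

$$Y_i=f(X_i)+\xi_i,\qquad X_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where $f$ is smooth except at a few change-points, at which $f^{(k)}$ jumps. We ask how close the change-points may be before they can no longer be told apart, and how accurately each one can be located once they can.

For jumps of the function itself, Korostelev (1987) obtained the rate $n^{-1}$ with one change-point. Spokoiny (1998) constructed a local polynomial estimator whose quality is unaffected by a change-point at distances beyond the order $(n^{-1}\log n)^{1/(2k+1)}$. His Theorem 4.3 shows that, for $k=0$, the logarithm is unavoidable in locating two jumps. He also states, without a proof or a specified class, that $(n^{-1}\log n)^{1/(2k+1)}$ is optimal for jumps of the $k$th derivative whenever there is more than one.

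For $k\ge1$, one line of research concerns an isolated change-point; see Müller (1992) and Raimondo (1998). Goldenshluger, Tsybakov and Zeevi (2006) showed that the rate $n^{-1/(2k+1)}$ can be improved. If $f$ is a truncated $k$th power plus a function of smoothness $\beta$, the optimal rate is $n^{-(\beta-k+1)/(2\beta+1)}$; see also Cheng and Raimondo (2008). A second line treats several change-points in parametric models. Boysen, Bruns and Munk (2009) obtained the rate $n^{-1/2}$ for a fixed configuration. Yu, Chatterjee and Xu (2022) allowed shrinking spacings in piecewise polynomials with unknown orders of continuity, and attained $(n^{-1}\log n)^{1/(2k+1)}$. For estimating a free-knot spline of degree $k$ in squared error, Shen, Han and Han (2022) showed that a factor $\log n$ first appears with $k+2$ knots, the number needed for a spline of compact support.

Nearly coincident locations have been studied most closely for finite mixtures [Heinrich and Kahn (2018)] and point sources [Batenkov, Goldman and Yomdin (2021)]. There each location carries one weight, and a cluster of $J$ sources with spacing $h$ amplifies the location error by $h^{-(2J-2)}$. A change-point of a piecewise smooth function carries more parameters, since the higher derivatives may jump too. These jumps leave the rate for an isolated change-point unchanged, but they can hide the displacement of a neighbor.

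We determine this effect up to constants. We find the resolution limit for all $k\ge1$ and all fixed $J$, which settles Spokoiny's statement in the class (1.2) below. Above that limit, we find the minimax rate for each change-point as a function of the whole vector of spacings.

Section 2 describes the estimator and Section 3 states the results. Section 4 evaluates the rate for equal spacings. All proofs are in Section 5.

### 1.1. The model assumptions.

The errors are i.i.d. $\mathscr N(0,\sigma^2)$. Fix an integer $k\ge1$, a real $\beta>k$, and constants $b>0$ and $L\ge2b$. These quantities and $\sigma$ are known. Put $m=\lceil\beta\rceil$. Let $\|f_0\|_H$ be the maximum of the uniform norms of $f_0,\dots,f_0^{(m-1)}$ on $[0,1]$ and the Hölder constant of $f_0^{(m-1)}$ with exponent $\beta-m+1$.

The class $\mathscr F_J$ consists of the functions

$$f(x)=f_0(x)+\sum_{i=1}^J\sum_{d=k}^{m-1}b_{i,d}(x-\tau_i)_+^d, \tag{1.2}$$

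where

$$\tfrac14\le\tau_1<\dots<\tau_J\le\tfrac34,\qquad \|f_0\|_H\le L,\qquad |b_{i,d}|\le L,\qquad |b_{i,k}|\ge b .$$

The jumps may have either sign. We use the notation

$$\kappa=k+\tfrac12,\qquad \mathscr D=\{k,\dots,m-1,\beta\},\qquad u_d=n^{-1/(2d+1)},\qquad u=u_\beta .$$

The number $J$ is fixed as $n\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on $k,\beta,b,L,\sigma,J$ and, where the estimator is involved, its parameter $\lambda$.

## 2. Estimation procedure.

We select a function with as few change-points as possible among those whose residuals pass a family of tests. This principle comes from Davies and Kovac (2001) and Frick, Munk and Sieling (2014). Residual tests on subintervals also underlie Spokoiny's procedure. Tests over all intervals cost a logarithm, so we add tests centered at the candidate's own change-points, which do not.

### 2.1. The tests.

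For a candidate $\phi\in\bigcup_{J'\ge0}\mathscr F_{J'}$ and an interval $I$ containing $N_I$ design points, set

$$S_I(\phi)=n^{-1}\sum_{X_i\in I}\bigl(Y_i-\phi(X_i)\bigr).$$

Let $\mathscr S(\phi)$ consist of the numbers $u_d$, $d\in\mathscr D$, and those gaps between consecutive change-points of $\phi$ that are at least $1/n$. Fix $\lambda\ge1$. We accept $\phi$ if

$$|S_I(\phi)|\le\sigma n^{-1}\sqrt{6N_I\log n}\quad\text{for all }I, \tag{2.1}$$

and if, for every change-point $z$ of $\phi$, every $s\in\mathscr S(\phi)$ and every $t\ge s$,

$$|S_I(\phi)|\le\lambda\sigma\,t\,(ns)^{-1/2}\quad\text{for all }I\subset[z-t,z+t]. \tag{2.2}$$

### 2.2. The estimator.

Let $\hat f$ be an accepted function with the smallest number $\hat J$ of change-points, and denote these by $\hat\tau_1<\dots<\hat\tau_{\hat J}$. If nothing is accepted, put $\hat f=0$. The results hold for every such choice, and a universally measurable one exists by the Jankov–von Neumann theorem. We make no claim about the cost of computing it.

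## 3. Main results.

### 3.1. The resolution limit.

We use the criterion of Spokoiny's Theorem 4.3. For $0<h\le1/(2J)$, let

$$R_n(h)=\inf_{\tilde\tau_1,\dots,\tilde\tau_J}\ \sup_f\ \max_{j\le J}\ \mathbf P_f\bigl(|\tilde\tau_j-\tau_j|>h\bigr),$$

where $f$ ranges over the members of $\mathscr F_J$ whose gaps are all at least $h$.

The critical order of $h$ is given by a finite maximization. For an integer $N\ge2$, put $q=\lfloor N/2\rfloor-1$, and let $r_0=1$ for even $N$ and $r_0=2$ for odd $N$. Choose integers $0\le e_1\le\dots\le e_q\le m-k-1$ and put $r_i=r_{i-1}+e_i+2$. An *$N$-profile* is the step function $e(\cdot)$ equal to $0$ on $(0,r_0]$, to $e_i$ on $(r_{i-1},r_i]$, and to $\beta-k$ beyond $r_q$. Define

$$G_e(r)=\exp\int_1^r\frac{ds}{s+e(s)},\qquad \gamma_N=\max_eG_e(\kappa), \tag{3.1}$$

with the maximum over $N$-profiles. On each step of $e$, the function $G_e(r)$ is proportional to $r+e(r)$.

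**PROPOSITION 3.1.** *We have $1\le\gamma_N\le\kappa$, and $\gamma_N=\kappa$ if and only if $N\ge k+2$. If $N\le k+1$, then $\gamma_N<\gamma_{N+1}$.*

Set

$$h_n^*=\begin{cases}n^{-1/(2\gamma_{2J})},&J\le k+1,\\[2pt] (n^{-1}\log n)^{1/(2k+1)},&J\ge k+2.\end{cases} \tag{3.2}$$

**THEOREM 3.1.** *Under the assumptions of Section 1.1, for each fixed $J\ge1$,*

$$R_n(h(n))\to1\ \text{ if }\ h(n)/h_n^*\to0,\qquad R_n(h(n))\to0\ \text{ if }\ h(n)/h_n^*\to\infty .$$

**DISCUSSION 3.1.** There are three regimes. For $2J\le k+1$, the limit is polynomially smaller than $n^{-1/(2k+1)}$. For $k/2+1\le J\le k+1$, it equals $n^{-1/(2k+1)}$. The logarithm appears from $J=k+2$ on.

Thus, in the class (1.2), the rate stated by Spokoiny can be improved for two jumps of any derivative of order $k\ge1$. The limit for two jumps is $n^{-1/3}$ when $k=1$ and $n^{-1/5}$ when $k=2$. For $k\ge3$, a 4-profile gives

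$$G_e(\kappa)=\frac{r+e_1}{1+e_1}\cdot\frac{\beta+1/2}{r+\beta-k},\qquad r=\min(e_1+3,\kappa).$$

Both factors are largest at $e_1=0$, so the limit is $n^{-(\beta-k+3)/(6\beta+3)}$. The bound on the higher order jumps in (1.2) is used in the proofs, and we claim nothing without it.

### 3.2. Accuracy for a given configuration.

Let $\mathbf h=(h_1,\dots,h_{J-1})\in(0,1]^{J-1}$ and

$$\mathscr F(\mathbf h)=\{f\in\mathscr F_J:\ h_i\le\tau_{i+1}-\tau_i\le2h_i,\ i<J\}.$$

Put $\Delta_i=\min(h_{i-1},h_i)$, with $h_0=h_J=1$. For $J=1$, all conditions on gaps are void.

Fix an index $j$ and a trial displacement $\delta\in(0,\Delta_j]$, and let a scale $t$ increase from zero. A *cluster* at scale $t$ is a maximal run of indices joined by gaps $h_i\le t$. Each cluster carries a finite list $w_1(t)\ge w_2(t)\ge\cdots$, formed by three rules.

1. Initially, the list of $\{i\}$ has the single entry $\Delta_i/t$ if $i\ne j$. The list of $\{j\}$ has the single entry $\delta/t$, which is *marked*.
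2. While a cluster is unchanged, $t^rw_r(t)$ is constant for every position $r$.
3. When $t$ reaches a gap, the two adjacent clusters are united. Their lists are pooled, the entries $1,t,\dots,t^{m-k-1}$ are added, and the result is sorted. The marked entry is placed after all entries equal to it. Equal gaps are treated one after another.

Let $a_\delta(t)$ be the value of the marked entry. Define

$$\delta_{n,j}(\mathbf h)=\sup\Bigl\{\delta\in(0,\Delta_j]:\ \sup_{0<t\le u}t^\kappa a_\delta(t)\le n^{-1/2}\Bigr\}. \tag{3.3}$$

This number is positive, since $a_\delta(t)\le\delta/t$.

The rules have the following meaning. A displacement $\delta$ changes $f$ by about $\delta t^{k-1}$ at distance $t$. Each entry ahead of the marked one represents a parameter with enough room to cancel one more power of this change. The part left at distance $t$ has size $t^ka_\delta(t)$, and (3.3) compares its $L_2$ norm with the noise level.

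**THEOREM 3.2.** *Fix $J\ge1$ and $\lambda\ge1$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, every $\mathbf h$ with $\min_ih_i\ge Ch_n^*$, and every $f\in\mathscr F(\mathbf h)$. With probability at least $1-n^{-1}-40J(J+m)\lambda^{-2}$,*

$$\hat J=J,\qquad |\hat\tau_j-\tau_j|\le C\min\{\delta_{n,j}(\mathbf h),h_n^*\},\quad j=1,\dots,J .$$

**THEOREM 3.3.** *Fix $J\ge1$. There are $C$ and $n_0$ such that, for $n\ge n_0$, every $\mathbf h$ with $\sum_{i=1}^{J-1}h_i\le1/4$, every $j$ and every $x>0$,*

$$\inf_{\tilde\tau}\ \sup_{f\in\mathscr F(\mathbf h)}\mathbf P_f\bigl(|\tilde\tau-\tau_j|>x\,\delta_{n,j}(\mathbf h)\bigr)\ge1-C\sqrt x .$$

**DISCUSSION 3.2.** The condition on $\sum h_i$ only ensures that the configuration fits into $[1/4,3/4]$. Under the hypotheses of both theorems, $\delta_{n,j}(\mathbf h)$ is the minimax rate in probability. The constants are uniform in $\mathbf h$, so the spacings may have any number of different orders. The lower bound allows $J$ and $\mathbf h$ to be known, while $\hat f$ uses neither. Adaptation to them therefore costs only a constant factor. The constants come from compactness arguments and are not explicit.

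For $k\le2$, the marked entry falls behind position $k$ at its first union. Hence

$$\delta_{n,j}=\min\bigl\{\Delta_j,\ \bigl(n\min(\Delta_j,u)^{2k-1}\bigr)^{-1/2}\bigr\},$$

and only the nearest neighbor matters. For $k\ge3$, more distant change-points and the higher order jumps can enter the rate.

## 4. The case of equal spacings.

Let $J\ge2$ and $h_1=\dots=h_{J-1}=h$. If $h\ge u$, then (3.3) gives $u^{\beta-k+1}$, the rate of Goldenshluger, Tsybakov and Zeevi (2006). For smaller spacings it has the following form.

**THEOREM 4.1.** *If $h\le u$, then for every $j$,*

$$\delta_{n,j}(\mathbf h)=\max_{e=0,\dots,m-k-1}\ \min\Bigl\{h^{e+1},\ u^{\beta-k+1}(u/h)^{p_e}\Bigr\}, \tag{4.1}$$

*where $p_e=\min\{(J-1)(e+2),\,k-\tfrac12\}$.*

**DISCUSSION 4.1.** For $2J\le k+1$, the term $e=0$ has the factor $h^{-(2J-2)}$ known for point sources. For $2J\ge k+2$, the formula reduces to $\min\{h,(nh^{2k-1})^{-1/2}\}$. In particular, let $J\ge k+2$ and let $h$ be a large constant multiple of $h_n^*$. Then the error is of order $h_n^*/\sqrt{\log n}$. Even where Spokoiny's rate is the resolution limit, the resolved jumps are located more accurately than that.

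**DISCUSSION 4.2.** Take $k=3$, $J=2$ and $\beta>4$. Then $h_n^*=u^{\beta/3}$, and the minimax error is as follows.

| Distance between the jumps | Order of the error |
|---|---|
| $Cu^{\beta/3}\le h\le u^{\beta/4}$ | $u^\beta h^{-2}$ |
| $u^{\beta/4}\le h\le n^{-1/9}$ | $h^2$ |
| $n^{-1/9}\le h\le u$ | $(nh^5)^{-1/2}$ |
| $u\le h\le1/4$ | $u^{\beta-2}$ |

In the second range, moving the jumps apart makes them harder to locate, by a power of $n$ across the range. The cause is the function $x^2(h-x)^2$ on $[0,h]$, extended by zero. Its fourth derivative is bounded on each piece, and near each endpoint it imitates a displacement of order $h^2$ of a cubic knot. Its squared $L_2$ norm is of order $h^9$, so it cannot be detected before $h$ reaches $n^{-1/9}$.

## 5. Proofs.

### 5.1. Proof of Proposition 3.1.

Clearly $1\le G_e(\kappa)\le\kappa$, with equality on the right exactly when $e$ vanishes on $(1,\kappa)$. The longest zero step of an $N$-profile is $(0,N-1]$. So equality is possible exactly when $N\ge k+2$.

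Inserting a zero step of length one at the origin turns an $N$-profile into an $(N+1)$-profile. Since profiles are nondecreasing, the new one is pointwise no larger. If $N\le k+1$, it is strictly smaller on a subinterval of $(1,\kappa)$. □

### 5.2. Some technical results.

The first lemma is the classical duality between shifted powers and Hermite interpolation; compare García-Marco and Koiran (2017).

**LEMMA 5.1.** *Let $y_1,\dots,y_q$ be distinct, let $1\le\mu_i\le D+1$ be integers, and put $\mu=\sum\mu_i$. Consider*

$$P(x)=\sum_i\sum_{D-\mu_i<d\le D}c_{i,d}(x-y_i)^d .$$

*The linear map from $(c_{i,d})$ to the first $\min(\mu,D+1)$ coefficients of $P$, counted downward from $x^D$, is onto. It is bijective if $\mu\le D+1$.*

PROOF. The power $(x-y_i)^{D-l}$ is a nonzero multiple of $\partial_y^l(x-y)^D$ at $y=y_i$. Up to nonzero row and column factors, the matrix of the map therefore has entries $\partial_y^ly^s|_{y=y_i}$, with $l<\mu_i$ and $s<\min(\mu,D+1)$. Its rows are independent, because a nonzero polynomial of degree less than $\mu$ cannot have $\mu$ zeros counted with multiplicity. □

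Let $f$ and $\phi$ be of the form (1.2), with at most $J$ change-points each, and put $g=\phi-f$. Their change-points are called the *knots* of $g$, and are counted separately even if they coincide. Then

$$g(x)=g_0(x)+\sum_zQ_z(x)\mathbf 1(x>z),\qquad\|g_0\|_H\le2L .$$

Each polynomial $Q_z$ has bounded coefficients and is divisible by $(x-z)^k$. Its coefficient of $(x-z)^k$ is at least $b$ in absolute value. For a set $A$ of knots and a point $z\in A$, write

$$Q_A=\sum_{z'\in A}Q_{z'},\qquad |Q_A|_t=\max_d|Q_A^{(d)}(z)|\,t^d/d! .$$

If $t\le1$ and $\operatorname{diam}A=O(t)$, then $|Q_A|_t=O(t^k)$, and the choice of $z$ affects $|Q_A|_t$ only by a bounded factor.

**LEMMA 5.2.** *Let $z$ be a knot and $t\le1/4$. Suppose that the set $A$ of knots in $[z-t,z+t]$ lies in $(z-t/2,z+t/2)$. Then some interval $I\subset[z-t,z+t]$ satisfies*

$$\Bigl|\int_Ig\Bigr|\ge ct\,|Q_A|_t-Ct^{\beta+1}.$$

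PROOF. On $[z-t,z-t/2]$ and $[z+t/2,z+t]$, the function $g$ is within $Ct^\beta$ of polynomials $P_-$ and $P_+$ of degree less than $m$, with $P_+-P_-=Q_A$. One of them has $|P_\pm|_t\ge|Q_A|_t/2$. After rescaling, the largest absolute integral over a subinterval is a norm on these polynomials. It remains to use the equivalence of norms. □

We shall prove several uniform bounds by examining a sequence of supposed counterexamples and grouping the knots by the orders of their distances. Heinrich and Kahn (2018) use such a grouping for mixtures.

To avoid repeated passage to subsequences, we take limits along a fixed free ultrafilter. Then bounded sequences converge, and bounded integer sequences may be treated as constants. For positive sequences, exactly one of $x\ll y$, $x\asymp y$, $x\gg y$ holds, and $x\lesssim y$ means one of the first two. Constants inside these arguments may depend on the sequence.

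Suppose that $\operatorname{diam}A\ll t$ and $Q_A\ne0$. Then $Q_A(z+tx)/|Q_A|_t$ converges to a nonzero polynomial in $x$. The *depth of $A$ at scale $t$* is the least integer $\rho\ge0$ such that this limit is divisible by $x^{k-\rho}$. It is at most $k$. If $Q_A=0$, the depth is zero.

**LEMMA 5.3.** *Let $t\to0$, and let $A$ be the union of groups $A_1,\dots,A_q$ with diameters $\ll t$ and mutual distances $\asymp t$. Put $M=\max_i|Q_{A_i}|_t$ and assume $M>0$. Let $e\ge0$ be an integer such that $M\gg t^{k+e+1}$ or $k+e=m-1$. Let $\rho_i\ge0$ be integers such that $A_i$ has depth at most $\rho_i$ at scale $t$ whenever $|Q_{A_i}|_t\asymp M$. Suppose that an integer $r$ satisfies*

$$\sum_i\rho_i+(q-1)(e+1)\le r\le k. \tag{5.1}$$

*Then $|Q_A|_T\gtrsim M(T/t)^{k-r}$ uniformly in $T\ge t$, and $A$ has depth at most $r$ at every scale $T\gg t$.*

PROOF. Let $P_i$ be the limit of $Q_{A_i}(z+tx)/M$. These limits are not all zero. They have degree at most $D=k+e$, because the coefficients of the $Q_{A_i}$ are bounded. Moreover, $P_i$ is divisible by $(x-y_i)^{k-\rho_i}$, where the limiting positions $y_i$ of the groups are distinct.

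Apply Lemma 5.1 with $\mu_i=\rho_i+e+1$. By (5.1), $\mu\le r+e+1\le D+1$. Hence $\sum P_i$ is nonzero and has degree at least $k-r$. This gives the lower bound on $|Q_A|_T$. The Taylor terms of order $d<k-r$ contribute only $O(M(T/t)^d)$, which is negligible when $T\gg t$. □

**LEMMA 5.4.** *Let $A$ have $s$ knots, with $\operatorname{diam}A\ll T\to0$. Suppose $|Q_A|_T\gg T^{k+e+1}$ for an integer $e\ge0$. Then the depth of $A$ at scale $T$ is at most*

$$\rho(s,e)=s-1+e\,(\lfloor s/2\rfloor-1)_+ .$$

PROOF. We use induction on $s$, for all $e$ at once. There is nothing to prove if $\operatorname{diam}A=0$ or $\rho(s,e)\ge k$. Otherwise put $t=\operatorname{diam}A$ and split $A$ into $q\ge2$ groups as in Lemma 5.3, of sizes $s_i$. The maximum defining $|Q_A|_T$ is attained at some $d\le k+e$. Hence

$$M\gtrsim|Q_A|_t\ge(t/T)^{k+e}|Q_A|_T\gg t^{k+e+1}.$$

If all $s_i\ge2$, take $\rho_i=\rho(s_i,e)$. The left side of (5.1) is then $s-1+e(\sum\lfloor s_i/2\rfloor-1)\le\rho(s,e)$.

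If some group is a single knot, then $M\ge bt^k$. We may therefore replace $e$ by $0$ and take $\rho_i=s_i-1$, and the left side of (5.1) is $s-1$. Lemma 5.3 completes the proof in both cases. □

### 5.3. An unmatched change-point.

**PROPOSITION 5.1.** *There is $c>0$ with the following property. Let $z$ be a knot of $g$ with no other knot at distance less than $h$, where $0<h\le1$. Then at least one of the following holds.*

*(i) Some interval $I$ has $|\int_Ig|\ge c$.*

*(ii) There are $d\in\mathscr D$, a window $[z-t,z+t]$ containing exactly $N\ge2$ knots, and a subinterval $I$ of it, such that*

$$t\ge cv,\qquad\Bigl|\int_Ig\Bigr|\ge c\,t\,v^d,\qquad\text{where }v=h^{\gamma_N/(d+1/2)}.$$

PROOF. Take a sequence of counterexamples with $c\to0$. Sort those distances from $z$ to other knots that tend to zero into layers of equal order. Let layer $i$ contain $s_i$ knots and have largest distance $t_i$, so that $t_1\ll\dots\ll t_l$. Put $t_0=0$ and $t_{l+1}=1$. Let $A_i$ be the set of knots within distance $t_i$ of $z$.

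*Step 1: passing through the layers.* We construct integers $r_i\le k$ and numbers $E_i$ such that $A_i$ has depth at most $r_i$ at all scales $\gg t_i$, and

$$|Q_{A_i}|_T\gtrsim E_iT^{k-r_i}\ \text{ uniformly in }T>t_i,\qquad E_i\gg t_i^{\,r_i+\beta-k}. \tag{5.2}$$

For $i=0$, take $r_0=0$ and $E_0=1$. Given these objects for $i-1$, put $a_i=E_{i-1}t_i^{-r_{i-1}}$. The recursion below gives $1=a_1\ge a_2\ge\cdots$.

*Case A: $a_i\lesssim t_i^{\beta-k}$.* This always holds for $i=l+1$. Put $e_i=\beta-k$ and $t=c'E_{i-1}^{1/(r_{i-1}+e_i)}$. Then $t\gg t_{i-1}$ by (5.2). For a small constant $c'$, the window contains only the knots of $A_{i-1}$, and the first term in Lemma 5.2 is at least twice the second. Thus

$$\Bigl|\int_Ig\Bigr|\gtrsim t\,E_{i-1}t^{k-r_{i-1}} \tag{5.3}$$

for some $I$ in the window, and we stop.

*Case B: $a_i\gg t_i^{\beta-k}$.* Let $e_i$ be the largest integer with $a_i\lesssim t_i^{e_i}$. Then $0\le e_i\le m-k-1$. Put

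$$r_i=r_{i-1}+s_i+e_i\lfloor s_i/2\rfloor .$$

If $r_i>k$, we stop with $t=t_i$. Lemma 5.2, applied at a small constant multiple of $t_i$, again gives (5.3).

If $r_i\le k$, split $A_i$ into groups at scale $t_i$. One group is $A_{i-1}$, so $M\gtrsim t_i^ka_i\gg t_i^{k+e_i+1}$. Suppose that every other group has at least two knots. By Lemma 5.4, a group of size $s$ then adds $s+e_i\lfloor s/2\rfloor$ to the left side of (5.1). If instead one of them is a single knot, we use $e=0$, and a group of size $s$ adds $s$. In both cases (5.1) holds with $r=r_i$. Lemma 5.3 continues the construction with

$$E_i=E_{i-1}t_i^{\,r_i-r_{i-1}}=a_it_i^{\,r_i}.$$

Note that $0=e_1\le e_2\le\cdots$ along the layers treated in Case B, since $a_i$ decreases and $t_i$ increases.

*Step 2: comparison with a profile.* Suppose that we stop at $i=1$. In Case A, $t\asymp1$ and (i) holds. In Case B, $N\ge k+2$, and (ii) holds with $d=k$ and $v=h$.

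Now suppose that we stop at $i\ge2$, and let $N$ be the number of knots in the final window. Let $\tilde e$ equal $e_p$ on $(r_{p-1},r_p]$ for each layer $p$ in that window, and $\beta-k$ afterwards. Write $G=G_{\tilde e}$. We claim that $G(\kappa)\le\gamma_N$.

Set aside $(0,1]$ and one knot of the first layer. Pair off the other knots within each layer. This cuts the steps into pieces of length $e_p+2$, one for each pair, and pieces of length one, one for each unpaired knot. Lower the unit pieces to height zero, move them to the front, and join them in pairs. If one is left over, which happens exactly when $N$ is odd, attach it to $(0,1]$. The result is an $N$-profile that is pointwise at most $\tilde e$. This proves the claim.

*Step 3: the size of the signal.* We have $E_1=t_1^{r_1}\ge h^{G(r_1)}$. For $2\le p<i$, the choice of $e_p$ gives $t_p\gtrsim E_{p-1}^{1/(r_{p-1}+e_p)}$. By induction,

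$$E_p\gtrsim E_{p-1}^{(r_p+e_p)/(r_{p-1}+e_p)}\gtrsim h^{G(r_p)} .$$

Put $d=k+e_i$. Since $G(r_{i-1})=G(\kappa)(r_{i-1}+e_i)/(d+1/2)$, we obtain $E_{i-1}\gtrsim v^{r_{i-1}+e_i}$. In both stopping cases, $t\gtrsim E_{i-1}^{1/(r_{i-1}+e_i)}\gtrsim v$. As $r_{i-1}\le k$, the right side of (5.3) is $\gtrsim tv^d$. So (ii) holds along the sequence with a fixed constant, a contradiction. □

### 5.4. Matched change-points.

We first describe the lists of Section 3.2 along a sequence of vectors $\mathbf h$. A *block* is a run of indices whose internal gaps are all of smaller order than each gap joining it to another index. Its *scale* is its largest internal gap, or zero for a single index.

A block $B$ is one of the clusters of Section 3.2. We write $W_\rho(B)=t^\rho w_\rho(t)$ for the constants of Rule 2 during its lifetime. A block of scale $t>0$ splits into $q\ge2$ sub-blocks $B_i$ of scale $\ll t$, separated by gaps $\asymp t$. All $q-1$ unions occur at scales $\asymp t$, so the entries change only by bounded factors in the process. We shall use two consequences of the rules.

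**(L1)** Up to bounded factors, the list of $B$ at scale $t$ consists of the numbers $W_\rho(B_i)t^{-\rho}$ and $q-1$ copies of $1,t,\dots,t^{m-k-1}$. All its entries are at most one.

**(L2)** An entry that is ahead of the marked entry stays ahead of it, and an entry that is behind it stays behind.

**PROPOSITION 5.2.** *For every $K$ there is $C_K$ with the following property. Let $n\ge C_K$, $f\in\mathscr F(\mathbf h)$ and $\phi\in\mathscr F_J$, and put $\eta_i=\tau_i(\phi)-\tau_i(f)$. Suppose that*

$$|\eta_i|\le\min(\Delta_i,u)/C_K\ \text{ for all }i,\qquad|\eta_j|\ge C_K\,\delta_{n,j}(\mathbf h).$$

*Then there are $t\in\{u,h_1,\dots,h_{J-1}\}$ and an interval $I\subset[\tau_j(f)-t,\tau_j(f)+t]$ with $|\int_Ig|\ge K\sqrt{t/n}$.*

PROOF. Take a sequence of counterexamples with $C_K\to\infty$. Form the lists with $\delta=2\delta_{n,j}$, so that $\delta\ll|\eta_j|\ll\Delta_j$. We identify a block with its knots, two for each index. Only blocks of scale $\ll u$ will be needed.

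For a single index $i$, the Taylor coefficient of $Q_{\{i\}}$ at $\tau_i(f)$ of order $d<k$ has exact order $|\eta_i|^{k-d}$. So the depth is at most one at every scale $\gg|\eta_i|$.

*Step 1: blocks not containing $j$.* Let $B$ be such a block, and let it be a sub-block of a block of scale $T$. We claim that if $B$ has depth $\rho\ge1$ at scale $T$, then its list has at least $\rho$ entries and

$$|Q_B|_T\lesssim W_\rho(B)\,T^{k-\rho}. \tag{5.4}$$

For a single index, this follows from $|\eta_i|\ll\Delta_i\asymp T$.

Otherwise, let $B$ have scale $t$ and sub-blocks $B_i$. Write $M=\max_i|Q_{B_i}|_t=t^ka'$, where $0<a'\lesssim1$. Let $e$ be the largest integer in $[0,m-k-1]$ with $t^e\gtrsim a'$. Let $\rho_i$ be the number of entries of $B_i$ that are $\gtrsim a'$ at scale $t$. By induction, $B_i$ has depth at most $\rho_i$ whenever $|Q_{B_i}|_t\asymp M$.

Put $r=\sum\rho_i+(q-1)(e+1)$. By (L1), the list of $B$ has at least $r$ entries $\gtrsim a'$. Also $\rho\le r$, by Lemma 5.3 if $r\le k$ and trivially otherwise. Hence $a'\lesssim W_\rho(B)t^{-\rho}$. By the definition of depth, the Taylor term of order $k-\rho$ is comparable to $|Q_B|_T$. Therefore $|Q_B|_T\lesssim M(T/t)^{k-\rho}$, which proves (5.4).

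*Step 2: blocks containing $j$.* Suppose that the marked entry of $B$ has position $r\le k$. We claim that, at every scale $T$ of larger order than the diameter of its knots, $B$ has depth at most $r$ and

$$|Q_B|_T\gg W_r(B)\,T^{k-r}. \tag{5.5}$$

For $B=\{j\}$, this follows from $|\eta_j|\gg\delta$.

Otherwise, let $B$ have scale $t$, and let its sub-block $B_1$ contain $j$. Let $\rho_1$ be the marked position in $B_1$, and define $M$, $a'$, $e$ and $\rho_2,\dots,\rho_q$ as in Step 1. Induction gives $a'\gg a_\delta(t)$. So the entries counted by $\rho_2,\dots,\rho_q$, and the $(q-1)(e+1)$ added entries that are $\gtrsim a'$, all lie ahead of the marked entry in $B$. Together with (L2), this gives (5.1). Lemma 5.3 now proves the claim.

*Step 3: conclusion.* The function $t^\kappa a_\delta(t)$ increases while the marked position is at most $k$, and decreases afterwards. Its maximum on $(0,u]$ is therefore attained at some $t^*\in\{u,h_1,\dots,h_{J-1}\}$. The maximum exceeds $n^{-1/2}$, since $\delta>\delta_{n,j}$.

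Let $B$ be the block of $j$ formed by the gaps $\ll t^*$. Its marked position $r$ is at most $k$, and $a_\delta(t^*)\asymp W_r(B)(t^*)^{-r}$. By (5.5),

$$|Q_B|_{t^*}\gg(nt^*)^{-1/2}\ge(t^*)^\beta .$$

The knots of $B$ are within $o(t^*)$ of $\tau_j(f)$, and all other knots are at distance $\gtrsim t^*$. Lemma 5.2, at a small constant multiple of $t^*$, gives $|\int_Ig|\gg\sqrt{t^*/n}$. This is a contradiction. □

### 5.5. Proof of Theorem 3.2.

*The true function is accepted.* Intervals cut out at most $n^2$ nonempty sets of design points. By the Gaussian tail bound, $f$ violates (2.1) with probability at most $n^{-1}$.

For (2.2), fix $z$ and $s$, and consider $2^ls\le t\le2^{l+1}s$. The largest such window has at most $5\cdot2^lns$ design points. A violation forces a partial sum of their errors to exceed $\lambda\sigma2^{l-1}\sqrt{ns}$ in absolute value. By Kolmogorov's inequality, this has probability at most $20\cdot2^{-l}\lambda^{-2}$. Summing over $l\ge0$, $z$ and $s$ gives at most $40J(J+m)\lambda^{-2}$.

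From now on, suppose that $f$ is accepted. Then $\hat J\le J$. The function $g=\hat f-f$ is bounded and Lipschitz, so

$$\Bigl|\int_Ig\Bigr|\le|S_I(f)|+|S_I(\hat f)|+C/n. \tag{5.6}$$

*Every change-point is matched.* Put $h=C_1h_n^*$ with a large constant $C_1$, and assume $\min_ih_i\ge3h$. Suppose that no change-point of $\hat f$ is at distance less than $h$ from some $\tau_j$. Apply Proposition 5.1 at $z=\tau_j$. For large $n$, alternative (i) is excluded by (2.1) and (5.6).

In alternative (ii), $N\le2J$, so Proposition 3.1 gives

$$v^{d+1/2}=h^{\gamma_N}\ge C_1(h_n^*)^{\gamma_N}\ge C_1n^{-1/2}.$$

In particular $t\ge cu_d$. There are two cases.

If $N>J$, the window contains change-points of both $f$ and $\hat f$. Apply (2.2) to both functions, with $s=u_d$ and radius $\max(2t,u_d)$. Then (5.6) gives $|\int_Ig|\le Ct\,u_d^{\,d}$. On the other hand, $|\int_Ig|\ge ctv^d\ge c\,C_1^{2/3}t\,u_d^{\,d}$.

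If $N\le J$, then $(h_n^*)^{\gamma_N}\ge\sqrt{n^{-1}\log n}$ for large $n$. For $J\ge k+2$, this follows from (3.2). For $J\le k+1$, it follows from the strict inequality $\gamma_J<\gamma_{2J}$. Hence

$$\Bigl|\int_Ig\Bigr|\ge c\sqrt t\,v^{d+1/2}\ge c\,C_1\sqrt{tn^{-1}\log n}.$$

But (2.1) and (5.6) give the upper bound $C\sqrt{tn^{-1}\log n}$.

Both cases are impossible when $C_1$ is large. So each $\tau_j$ has an estimated change-point within distance $h$, and these are distinct. Since $\hat J\le J$, we obtain $\hat J=J$ and $|\hat\tau_j-\tau_j|<C_1h_n^*$ for all $j$.

*The final accuracy.* Let $t\in\{u,h_1,\dots,h_{J-1}\}$. Both $\mathscr S(f)$ and $\mathscr S(\hat f)$ contain a number in $[t/3,3t]$. Also $|\hat\tau_j-\tau_j|\le t$ for large $n$, because $h_n^*=o(u)$. By (2.2) and (5.6), there is a constant $K$ such that

$$\Bigl|\int_Ig\Bigr|<K\sqrt{t/n}\quad\text{for all }I\subset[\tau_j-t,\tau_j+t].$$

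If also $\min_ih_i\ge C_KC_1h_n^*$ and $n$ is large, the first hypothesis of Proposition 5.2 holds. Its conclusion fails, so $|\hat\tau_j-\tau_j|<C_K\delta_{n,j}(\mathbf h)$. □

### 5.6. Proof of Theorem 3.3.

We first construct an infinitesimal displacement that is hard to detect, and then integrate it. Here $(x-\tau)_+^0$ means $\mathbf 1(x>\tau)$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$.

**PROPOSITION 5.3.** *There is $C$ such that, for $n\ge C$, all $\mathbf h$ and $j$, and all points $\tau_i\in[1/4,3/4]$ with $h_i\le\tau_{i+1}-\tau_i\le2h_i$, there is a function*

$$\psi=\psi_0+\sum_i\sum_{d=k-1}^{m-1}c_{i,d}(x-\tau_i)_+^d$$

*with $c_{j,k-1}=\delta_{n,j}(\mathbf h)$ and*

$$|c_{i,k-1}|\le C\Delta_i,\qquad|c_{i,d}|\le C\ \ (d\ge k),\qquad\|\psi_0\|_H\le C,\qquad\|\psi\|_2\le Cn^{-1/2}.$$

PROOF. It suffices to construct $\psi$ with bounded constants along an arbitrary sequence with $n\to\infty$. Choose $\delta\ge\delta_{n,j}/2$ in the set (3.3), and form the lists. We obtain $c_{j,k-1}=\delta$, and multiply at the end by a factor of at most two.

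A *perturbation* of a block $B$ is a sum of the above truncated powers over $i\in B$, with $|c_{i,k-1}|\lesssim\Delta_i$ and $|c_{i,d}|\lesssim1$ for $d\ge k$. It vanishes to the left of $B$. To the right of $B$ it equals a polynomial, which we call its *tail*. Call a position in a list *free* if the list has no marked entry, or if the position is ahead of the marked entry.

Let $B$ have scale $t\ll u$, and let $z$ be one of its points. We show by induction that, for each free or marked position $\rho\le k$, there is a perturbation $\psi_{B,\rho}$ with tail of degree at most $k-\rho$ and

$$|\psi_{B,\rho}(x)|\lesssim W_\rho(B)\,(t+|x-z|)^{k-\rho}\quad\text{for all }x. \tag{5.7}$$

It has one further property, depending on the position.

- If $\rho$ is free, the coefficient of $x^{k-\rho}$ in the tail is $W_\rho(B)$, and $c_{j,k-1}=0$.
- If $\rho$ is marked, then $c_{j,k-1}=\delta$.

We also regard $\rho=0,-1,\dots,k-m+1$ as free positions, with $W_\rho(B)=1$ and $\psi_{B,\rho}=(x-z)_+^{k-\rho}$. For a single index, take $\psi_{B,1}=W_1(B)(x-z)_+^{k-1}$.

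Now let $B$ have sub-blocks $B_1,\dots,B_q$. Fix a free or marked position $\rho\ge1$, and put $a=W_\rho(B)t^{-\rho}\le1$. Let $e$ be the largest integer in $[0,m-k-1]$ with $t^e\gtrsim a$. Let $\rho_i$ be the number of positive free positions of $B_i$ whose entries at scale $t$ are $\gtrsim a$. By (L1) and (L2),

$$\sum_i\rho_i+(q-1)(e+1)\ \ge\ \begin{cases}\rho,&\rho\text{ free},\\ \rho-1,&\rho\text{ marked}.\end{cases} \tag{5.8}$$

For $-e\le p\le\min(\rho_i,k)$, multiply $\psi_{B_i,p}$ by the bounded factor $at^p/W_p(B_i)$. The results are perturbations of $B$ with $c_{j,k-1}=0$, and they are $O(t^ka)$ within distance $O(t)$ of $z$. Write their tails in the variable $(x-z)/t$ and divide by $t^ka$. These normalized tails have degree at most $D=k+e$. By (5.7), they converge to $(x-y_i)^{k-p}$, with distinct points $y_i$.

Lemma 5.1 applies to the limits. Surjectivity of a matrix, with a bounded right inverse, persists under small changes. So bounded combinations of the normalized tails can have any prescribed bounded values of the leading coefficients covered by that lemma.

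If $\rho\le k$ is free, (5.8) lets us prescribe the coefficients of degrees $D,\dots,k-\rho$ to be $0,\dots,0,1$. If $\rho\le k$ is marked, we start from the marked perturbation of the sub-block containing $j$, which is also $O(t^ka)$ near $B$. Then (5.8) lets us cancel all coefficients of its tail of degree greater than $k-\rho$. In both cases (5.7) follows, and the induction is complete.

Suppose that the marked position exceeds $k$ in some block of scale $\ll u$. Take the smallest such block, of scale $t$. The same construction now cancels the whole tail. The resulting perturbation is $O(t^ka_\delta(t))$ and is supported on an interval of length $O(t)$. So $\|\psi\|_2\lesssim t^\kappa a_\delta(t)\le n^{-1/2}$, and we take $\psi_0=0$.

Otherwise, let $B$ be the block of $j$ formed by the gaps $\ll u$, with marked position $r\le k$. Let $P$ be the tail of $\psi_{B,r}$. We have

$$W_r(B)u^{k-r}\asymp u^ka_\delta(u)\le u^\beta .$$

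By (5.7), $|P|_u\lesssim u^\beta$. Take a fixed smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put

$$\psi_0(x)=-\chi\bigl((x-z)/u\bigr)P(x),\qquad\psi=\psi_0+\psi_{B,r}.$$

On $[z+u,z+2u]$, the derivative of $\psi_0$ of order $l\le m$ is $O(u^{\beta-l})$. Beyond that interval, $\psi_0$ is a polynomial of degree at most $m-2$ with bounded coefficients. Hence $\|\psi_0\|_H\lesssim1$. Finally, $\psi$ is $O(u^\beta)$ and is supported on $[z-u,z+2u]$, so $\|\psi\|_2\lesssim u^{\beta+1/2}=n^{-1/2}$. □

We now prove the theorem. Let $f$ have gaps $3h_i/2$, placed so that $\tau_1+\tau_J=1$. Let $b_{i,k}=3b/2$, and let $f_0$ and the other coefficients be zero. For $\phi$ with a representation (1.2), define

$$\Theta(\phi)=\max\Bigl\{\max_i\frac{|\tau_i(\phi)-\tau_i(f)|}{\Delta_i},\ \max_{i,d}|b_{i,d}(\phi)-b_{i,d}(f)|,\ \|\phi_0\|_H,\ \sqrt n\,\|\phi-f\|_2\Bigr\}.$$

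If $\Theta(\phi)\le c_0:=\min(1/16,b/2)$, then $\phi\in\mathscr F(\mathbf h)$.

The $L_2$ derivative of $\phi$ with respect to $\tau_i$ is $-\sum_dd\,b_{i,d}(x-\tau_i)_+^{d-1}$. Since $b\le|b_{i,k}|\le L$, a bounded multiple of the function in Proposition 5.3 is a directional derivative of $\phi$ with respect to its parameters, with $\tau_j$ moving at speed $\delta_{n,j}$. In that direction, the upper right derivative of $\Theta$ is at most a constant $C_2$.

Consider the set of $y\in[0,c_0/(2C_2)]$ for which some $f_y$ satisfies

$$\tau_j(f_y)=\tau_j(f)+y\,\delta_{n,j},\qquad\Theta(f_y)\le2C_2y .$$

This set contains zero, and it is closed by the Arzelà–Ascoli theorem. By the preceding paragraph, it contains a right neighborhood of each of its points other than the right endpoint of the interval. It is therefore the whole interval. Since $f_y-f$ is Lipschitz with a bounded constant,

$$\sum_{i=1}^n(f_y-f)^2(X_i)\le2n\|f_y-f\|_2^2+C/n\le C .$$

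We finish with a standard testing bound. Suppose that $\phi_1,\dots,\phi_M$ satisfy $\sum_i(\phi_l-f)^2(X_i)\le V$, and that $\mathscr E_1,\dots,\mathscr E_M$ are disjoint events. The likelihood ratios with respect to $\mathbf P_f$ have second moments at most $e^{V/\sigma^2}$. Two applications of the Cauchy–Schwarz inequality give

$$\frac1M\sum_{l=1}^M\mathbf P_{\phi_l}(\mathscr E_l)\le M^{-1/2}e^{V/(2\sigma^2)}. \tag{5.9}$$

Apply this to the functions $f_y$ with $y=0,3x,6x,\dots$ and the events $\{|\tilde\tau-\tau_j(f_y)|\le x\delta_{n,j}\}$. There are $M\ge c/x$ of them, which proves the theorem. □

### 5.7. Proof of Theorem 3.1.

Suppose that $h(n)/h_n^*\to\infty$. Apply Theorem 3.2 with $\mathbf h$ equal to the actual gaps of $f$. It gives $\limsup R_n(h(n))\le40J(J+m)\lambda^{-2}$ for every $\lambda$, so the limit is zero.

*The lower bound for $J\le k+1$.* Take a $2J$-profile attaining $\gamma_{2J}$, and write $G=G_e$. Put

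$$\delta=h_n^*,\qquad h_i=\delta^{\,G(r_{i-1})/(r_{i-1}+e_i)},\quad i=1,\dots,J-1 .$$

Then $\delta^{G(\kappa)}=n^{-1/2}$. The exponent defining $h_i$ is the slope of $G$ on step $i$. These slopes are positive, nonincreasing and at most one. Thus $\delta\le h_1\le\dots\le h_{J-1}\to0$.

Run the rules of Section 3.2 with $j=1$. Define a continuous function $\bar a$ by $\bar a(t)=\delta^{G(r_i)}t^{-r_i}$, where $i$ is the number of gaps not exceeding $t$. Note that $\bar a(h_i)=h_i^{e_i}$.

We claim that $a_\delta\le\bar a$, and that after the $i$th union the marked position is at least $r_i$. Indeed, by induction the marked entry is at most $h_i^{e_i}$ at that union. The new index brings an entry equal to one, and Rule 3 adds $1,h_i,\dots,h_i^{e_i}$ among others. So the position increases by at least $e_i+2$, and Rule 2 preserves the inequality.

If $r_{l-1}<\kappa<r_l$ for some $l\le J-1$, then $t^\kappa\bar a(t)$ is largest at $t=h_l$, where it equals $\delta^{G(\kappa)}$. Otherwise $r_{J-1}<\kappa$, and $t^\kappa\bar a(t)$ is increasing. In that case $u$ is $\delta$ raised to the final slope of $G$, and the value at $t=u$ is again $\delta^{G(\kappa)}$.

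Hence $\delta_{n,1}(\mathbf h)\ge h_n^*$, and all gaps in $\mathscr F(\mathbf h)$ are at least $h_n^*$. For $h\le h_n^*$, Theorem 3.3 gives $R_n(h)\ge1-C\sqrt{h/h_n^*}$.

*The lower bound for $J\ge k+2$.* We follow the argument of Spokoiny's Theorem 4.3, with a perfect B-spline [Schoenberg (1971)] in place of the indicator of an interval. Let $h=c_1h_n^*$ with a small constant $c_1$. Put

$$x_l=-H\cos\frac{l\pi}{k+1},\qquad \Psi(x)=b\sum_{l=0}^{k+1}(-1)^l\omega_l\,(x-x_l)_+^k,$$

where $(\omega_l)=(1,2,\dots,2,1)$, and $H$ is a constant multiple of $h$ for which all gaps are at least $h$.

By the discrete orthogonality of cosines, $\sum_l(-1)^l\omega_lP(x_l)=0$ for every polynomial $P$ of degree at most $k$. So $\Psi$ vanishes outside $[-H,H]$, and $|\Psi|\le Ch^k$.

Fix $f\in\mathscr F_{J-k-2}$ with its change-points, if any, in $[0.6,0.7]$. Add to it one of $M\asymp1/h$ translates of $\Psi$, supported in $[1/4,1/2]$ and shifted by multiples of $3h$. For large $n$, these functions belong to $\mathscr F_J$ and have gaps at least $h$. Their first change-points are at least $3h$ apart. Thus (5.9) applies with

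$$V\le Cnh^{2k+1}=Cc_1^{2k+1}\log n .$$

Since $\log M\sim(2k+1)^{-1}\log n$, the right side of (5.9) tends to zero for small $c_1$. Hence $R_n(c_1h_n^*)\to1$. As $R_n$ is nonincreasing, the proof is complete. □

### 5.8. Proof of Theorem 4.1.

All unions occur at $t=h$. The resulting list consists of the marked entry $\delta/h$, $J-1$ entries equal to one, and $J-1$ copies of $1,h,\dots,h^{m-k-1}$. Let $e$ be the largest integer in $[0,m-k-1]$ with $\delta\le h^{e+1}$. The marked position is $1+(J-1)(e+2)$, so

$$\sup_{t\le u}t^\kappa a_\delta(t)=\delta\,u^{\kappa-1}(h/u)^{p_e}.$$

This is at most $n^{-1/2}=u^{\beta+1/2}$ exactly when $\delta\le u^{\beta-k+1}(u/h)^{p_e}$. The last bound is nondecreasing in $e$. Therefore $\delta$ belongs to the set in (3.3) if and only if it is at most one of the minima in (4.1). □

## REFERENCES

BATENKOV, D., GOLDMAN, G. and YOMDIN, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10** 515–572.

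BOYSEN, L., BRUNS, S. and MUNK, A. (2009). Jump estimation in inverse regression. *Electron. J. Stat.* **3** 1322–1359.

CHENG, M.-Y. and RAIMONDO, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17** 56–75.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

FRICK, K., MUNK, A. and SIELING, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. Ser. B* **76** 495–580.

GARCÍA-MARCO, I. and KOIRAN, P. (2017). Lower bounds by Birkhoff interpolation. *J. Complexity* **39** 38–50.

GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

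KOROSTELEV, A. (1987). On minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32** 727–730.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

RAIMONDO, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* **26** 1379–1397.

SCHOENBERG, I. J. (1971). The perfect B-splines and a time-optimal control problem. *Israel J. Math.* **10** 261–274.

SHEN, Y., HAN, Q. and HAN, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* **68** 4043–4069.

SPOKOINY, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** 1356–1378.

YU, Y., CHATTERJEE, S. and XU, H. (2022). Localising change points in piecewise polynomials of general degrees. *Electron. J. Stat.* **16** 1855–1890.
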